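# Virtual Atoms: Radial Pair Potential Approximation of Finite-Range Many-Body Models and Their Piola-Kirchhoff Stress

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** We prove that identical virtual atoms with a radial pair potential can approximate, in classical equilibrium, any smooth, isometry-invariant, finite-range many-body model with finitely many species. The virtual atoms bind by themselves into small molecules, one for each real atom. On configurations with a prescribed minimal spacing, the effective energy of the molecules matches the many-body energy with an arbitrarily small error per atom, at all temperatures below a given bound. On a given compact interval of positive temperatures, the forces, the first Piola-Kirchhoff stress and the elastic constants up to a given order are matched as well. The pair potential is independent of the system size, the configuration and the temperature in this range, and it may be a univariate ReLU network. The number of virtual atoms per real atom is polynomial in the inverse accuracy. The result concerns expressive power and does not provide a fast algorithm.

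**AMS subject classifications:** 82B21, 74A25, 41A30, 68T07

**Key words:** Piola-Kirchhoff stress, virtual atoms, pair potentials, many-body potentials, universal approximation.

---

## 1 Introduction

Atomistic constitutive modeling relies on many-body potentials. If atoms interact through central pair forces and follow the deformation affinely, their elastic constants satisfy the Cauchy relations [1, 2], which real metals violate. This is one reason for the embedded atom method (EAM) [3]. Machine-learned potentials obtain completeness by admitting terms of arbitrarily high body order [4, 5]. In coarse-graining, the inability of one pair potential to match both structure and thermodynamics, or to remain valid at another state point, is known as the representability and transferability problem [6, 7].

A different idea appears in the DPK network of Hu, Yang and Yuan [8]. Its simplified version computes the first Piola-Kirchhoff (PK) stress from *virtual atoms* that all share one univariate function, in the hope that the many-body effects can be stored in the arrangement of these atoms. The approximation theorem of [8] does not cover this version. It uses a network with $N(N-1)$ inputs for a fixed crystal of $N$ atoms at zero temperature. The underlying question goes back to Boscovich and Kelvin [9]: how much of the behavior of matter can be produced by identical points with one law of force? Auxiliary particles with pair interactions are used successfully in shell models [10] and in coarse-graining [11], but we know of no theorem that describes their reach.

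The closest rigorous results concern discrete systems. Hidden units make Boltzmann machines universal [12]. De las Cuevas and Cubitt [13] proved that the planar Ising model with inhomogeneous couplings and fields simulates every finite spin system, and Kohler and Cubitt [14] found translation-invariant universal lattice models. These constructions use labeled sites or internal spin states. Identical points in continuous space have neither, and every pair feels the same function. For such points, potentials have been designed to produce particular features, such as a target structure [15, 16] or a phase transition [17].

In this article we show that a radial pair potential can reproduce an entire many-body energy landscape, provided the virtual atoms are free to move. The target is any sufficiently smooth, isometry-invariant site potential of finite range with finitely many species, considered on configurations with a fixed minimal spacing. Our main contributions are the following:

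- For each accuracy we construct a finite-range radial pair potential whose atoms assemble into molecules representing the real atoms. Their effective energy approximates the target energy uniformly in the system size and configuration, and in bounded temperatures.
- At temperatures in a given compact positive interval, the approximation also holds for derivatives. In particular the mean pair virial stress of the virtual atoms approximates the many-body PK stress.
- We deduce approximation of the free energy, of the thermal stress wherever it exists, and of the equation of state of the target with a hard core. In the last statement the virtual atoms are subject to no constraint.

The paper is organized as follows. Section 2 states the approximation theorem and gives the construction. Section 3 derives the consequences for stress and pressure, and Section 4 contains our conclusions. The derivative estimates are proved in the Appendix.

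## 2 Virtual atoms for many-body potentials

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_N)$ be a reference configuration of volume $\Omega$, and let $E$ be the potential energy. Under the Cauchy-Born rule the PK stress is the virial stress

$$\mathbf P(\mathbf F)=\frac1\Omega\frac{\partial E(\mathbf F\mathbf X)}{\partial\mathbf F}. \tag{2.1}$$

When the atoms move thermally, $E/\Omega$ is replaced by the free energy density $\Psi(\mathbf F,T)$. We approximate $E$ itself, in a sense strong enough to control both stresses. We set Boltzmann's constant to one and write $\beta=1/T$.

### 2.1 Site potentials

Each atom has a position $\mathbf x_i\in\mathbb R^3$ and a species $s_i$ in a finite set $\mathcal S$. We usually suppress the species in the notation. A configuration is *$d$-separated* if $|\mathbf x_i-\mathbf x_j|\ge d$ for $i\ne j$. The unit of length is the smallest interatomic distance that we wish to treat, and it may be chosen freely.

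**Definition 2.1** (Site potential). *Let $R$ be a positive integer. A site potential $V$ of range $R$ and class $C^{k+1}$ defines energies*

$$E(\mathbf x)=\sum_{i=1}^NV_i(\mathbf x),\qquad V_i(\mathbf x)=V\big(s_i;\{(\mathbf x_j-\mathbf x_i,s_j):0<|\mathbf x_j-\mathbf x_i|<R\}\big), \tag{2.2}$$

*where, for every $N$ and every choice of species, $V_i$ is $O(3)$-invariant and of class $C^{k+1}$ on configurations of distinct points.*

There is no restriction on the body order. By compactness, $V_i$ and its derivatives up to order $k+1$ are bounded on $\frac14$-separated configurations, uniformly in $N$.

### 2.2 Free virtual atoms and the approximation theorem

The simplified DPK stress is the derivative of $\sum_ig(|\mathbf F\mathbf w_i|)$. The Hessian of this sum with respect to $\mathbf F^T\mathbf F$ is a combination of the tensors $\mathbf w_i^{\otimes4}$ and is therefore totally symmetric. These are the classical Cauchy relations. They can be broken by internal relaxation [1, 9], so we keep the single function $g$ and release the virtual atoms.

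**Definition 2.2** (Virtual model). *A virtual model of resolution $\rho\le1/24$ consists of a compactly supported Lipschitz function $g:[0,\infty)\to\mathbb R$, an affine function $\mu_0(T)$, an integer $n$, and disjoint open isometry-invariant families $\mathcal M_s$, $s\in\mathcal S$, of $n$-point subsets of $\mathbb R^3$ of diameter at most $\rho$. A finite set $Y\subset\mathbb R^3$ of virtual atoms has energy*

$$U_T(Y)=\sum_{\{\mathbf y,\mathbf y'\}\subset Y}g(|\mathbf y-\mathbf y'|)-\mu_0(T)\,|Y|. \tag{2.3}$$

*A subset $Z\subset Y$ is a molecule of species $s$ if $Z\in\mathcal M_s$ and $\operatorname{dist}(Z,Y\setminus Z)>1-6\rho$. The union of the molecules is $Y^{\rm mol}$, and the other atoms are called loose.*

The chemical potential $\mu_0$ only normalizes the energy. The families $\mathcal M_s$ do not enter (2.3) and serve only to read a virtual configuration.

We read the centroid $\mathbf c(Z)$ of a molecule through a smooth kernel, in the spirit of Hardy [18]. Let $\kappa$ be the probability density on the unit ball proportional to $\exp(-1/(1-|\mathbf u|^2))$, and let $\kappa_\rho=\rho^{-3}\kappa(\cdot/\rho)$. The *effective energy*, or potential of mean force, is defined by

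$$e^{-\beta E_T(\mathbf x)}=\int\prod_{i=1}^N\kappa_\rho(\mathbf c(Z_i)-\mathbf x_i)\;e^{-\beta U_T(Z_1\cup\dots\cup Z_N)}\,dZ_1\cdots dZ_N . \tag{2.4}$$

Here $dZ$ is Lebesgue measure divided by $n!$, and the integral runs over $Z_i\in\mathcal M_{s_i}$ at mutual distances greater than $1-6\rho$. Thus $e^{-\beta E_T}$ is the Gibbs density of the observed positions among virtual configurations without loose atoms.

**Theorem 2.1** (Approximation by virtual atoms). *Let $k\ge1$, let $V$ be a site potential of range $R$ and class $C^{k+1}$, and let $0<T_0\le T_1$. There are $C,\rho_0>0$ depending on $V,k,T_0,T_1$, and $\sigma$ depending only on $R,k$, with the following property. For every $0<\rho\le\rho_0$ there is a virtual model of resolution $\rho$, with $n\le C\rho^{-\sigma}$ and with $g\in C^\infty$ vanishing on $[4R+1,\infty)$, such that the following hold for all $N$ and all choices of species.*

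*(a) Energy. For $0<T\le T_1$ and every $1$-separated $\mathbf x$,*

$$|E_T(\mathbf x)-E(\mathbf x)|\le C\rho N. \tag{2.5}$$

*Moreover $E_T\ge E-C\rho N$ on all $(1-10\rho)$-separated configurations, and $E_T=+\infty$ on all others.*

*(b) Derivatives. Let $T_0\le T\le T_1$, let $\mathbf x$ be $1$-separated, and let $|\mathbf h_i-\mathbf h_j|\le|\mathbf x_i-\mathbf x_j|$ for all $i,j$. Then for $1\le m\le k$,*

$$\left|\frac{d^m}{dt^m}\Big|_{t=0}(E_T-E)(\mathbf x+t\mathbf h)\right|\le C\rho\,\#\{i:\mathbf h_i\ne0\}. \tag{2.6}$$

*(c) Self-assembly. For $0<T\le T_1$ and every finite $Y\subset\mathbb R^3$,*

$$U_T(Y)\ge U_T(Y^{\rm mol})+\rho^{-1}|Y\setminus Y^{\rm mol}|. \tag{2.7}$$

*The same conclusions hold with $g$ a ReLU network with one hidden layer in place of a smooth function.*

The construction has three steps. We first replace $V$ by a mixture of many types of particles with pair interactions. We then store each type in the shape of a molecule, so that one function produces all these interactions. Finally we make these shapes the only favorable clusters.

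The following parameters are fixed throughout the proof:

$$M=(80R+1)^3,\qquad A=\big\lceil\rho^{-3-2M(k+1)}\big\rceil,\qquad\eta=1/A. \tag{2.8}$$

A closed ball of radius $20R$ contains at most $M$ points of a $\frac12$-separated set. Constants $C$ depend only on $V,k,T_0,T_1$, and $\rho$ is assumed small in terms of them. A quantity is called *polynomial* if it is at most $C\eta^{-\sigma'}$ with $\sigma'$ depending only on $R$.

### 2.3 From a many-body potential to a mixture

Each particle will carry a name and a claimed description of its neighborhood, and pair interactions will check the claim. Random names serve a similar purpose in graph neural networks [19], and penalizing false claims is the mechanism of the flag spins in [13].

Let $b(r)=\lfloor r/\eta^2\rfloor$. A *label* is an element of $\mathcal A=\mathcal S\times\{1,\dots,A\}$, that is, a species and a name. Let $\mathcal L$ consist of the subsets of $\mathcal A\times\{0,\dots,2RA^2-1\}$ with at most $M$ elements, and let $\mathcal L'$ consist of the subsets of $\mathcal A\times\mathcal L$ with at most $M$ elements. A *type* is a triple

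$$\tau=(a,\ell,\ell')\in\mathcal T=\mathcal A\times\mathcal L\times\mathcal L'.$$

The number $|\mathcal T|$ is polynomial.

Consider a $\frac12$-separated configuration $\mathbf c$ with types $\tau_i=(a_i,\ell_i,\ell_i')$. Write $r_{ij}=|\mathbf c_i-\mathbf c_j|$ and $\mathcal N_i=\{j\ne i:r_{ij}<2R\}$, and define

$$\hat\ell_i=\{(a_j,b(r_{ij})):j\in\mathcal N_i\},\qquad\hat\ell'_i=\{(a_j,\ell_j):j\in\mathcal N_i\},$$

$$\chi_i=\#\{j\ne i:r_{ij}<4R,\ a_j=a_i\}.$$

Give $\mathcal L$ and $\mathcal L'$ arbitrary cyclic group structures, and call $\varepsilon_i=(\ell_i-\hat\ell_i,\ \ell_i'-\hat\ell_i')$ the *error* of $i$. For fixed positions and labels, the lists $(\ell_i,\ell'_i)_i$ correspond bijectively to the errors $(\varepsilon_i)_i$: one recovers first all $\ell_i$ and then all $\ell_i'$.

The penalty of $i$ is

$$\begin{aligned}p_i={}&|\ell_i|+|\ell_i'|+2\sum_{j\in\mathcal N_i}\Big(1-\mathbf 1[(a_j,b(r_{ij}))\in\ell_i]-\mathbf 1[(a_j,\ell_j)\in\ell_i']\Big)\\&+2M\Big(\sum_{j\in\mathcal N_i}\chi_j+(M-|\mathcal N_i|)\chi_i\Big).\end{aligned} \tag{2.9}$$

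We say that $i$ is *informed* if $p_j=0$ for all $j\in\mathcal N_i\cup\{i\}$.

**Lemma 2.1** (Reduction to a mixture). *There is a function $v$ on $\mathcal T$, with $|v|\le C$, such that the following hold for every typed $\frac12$-separated configuration.*

*(i) Each $p_i$ is a nonnegative integer. It vanishes if and only if $\varepsilon_i=0$ and $\chi_j=0$ for all $j\in\mathcal N_i\cup\{i\}$.*

*(ii) If $i$ is informed, then $|v(\tau_i)-V_i(\mathbf c)|\le C\eta$.*

*(iii) There are constants $u_\tau$ and step functions $u_{\tau\tau'}=u_{\tau'\tau}$, independent of the configuration, such that*

$$\mathcal H:=\sum_i\big(v(\tau_i)+p_i/\eta\big)=\sum_iu_{\tau_i}+\sum_{i<j}u_{\tau_i\tau_j}(r_{ij}). \tag{2.10}$$

*The step functions are bounded by $C/\eta$ and vanish on $[4R,\infty)$.*

*Proof.* The first line of (2.9) is at least $-2(M-1)$. If $\chi_j\ne0$ for some $j\in\mathcal N_i\cup\{i\}$, the second line is at least $2M$, so $p_i>0$. Otherwise the labels in $\mathcal N_i$ are distinct and $p_i=|\ell_i\triangle\hat\ell_i|+|\ell_i'\triangle\hat\ell_i'|$. This proves (i).

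The second lines of (2.9) add up to $2M^2\sum_i\chi_i$, which is a sum over pairs. The first lines consist of one-body and pair terms. This proves (iii) for any choice of $v$.

Let $v(\tau)$ be the value of $V_i$ in one arbitrarily chosen configuration with an informed particle $i$ of type $\tau$. Put $v(\tau)=0$ if there is no such configuration.

If $i$ is informed, $\tau_i$ determines the distinct labels of the particles $j$ with $r_{ij}<R$, including $i$ itself. It also determines $b(r_{jj'})$ for any two of them. Indeed, $\ell_i'$ contains the list $\ell_j=\hat\ell_j$ of each neighbor $j$, and the label of $j'$ occurs exactly once in that list.

Hence, for two informed particles of the same type, the matrices $\mathbf D,\mathbf D'$ whose columns are these relative positions have Gram matrices with $\|\mathbf G-\mathbf G'\|\le C\eta^2$. Writing $\|\cdot\|_*$ for the trace norm and using polar decompositions,

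$$\min_{\mathbf Q\in O(3)}\|\mathbf D-\mathbf Q\mathbf D'\|_F^2=\operatorname{tr}\mathbf G+\operatorname{tr}\mathbf G'-2\|\mathbf G^{1/2}\mathbf G'^{1/2}\|_*\le\|\mathbf G^{1/2}-\mathbf G'^{1/2}\|_F^2\le C\eta^2 .$$

The last step uses the operator norm inequality $\|\mathbf G^{1/2}-\mathbf G'^{1/2}\|\le\|\mathbf G-\mathbf G'\|^{1/2}$ for positive semidefinite matrices [20, Theorem X.1.1]. Invariance of $V_i$ and the bound on its gradient give (ii). $\square$

### 2.4 From a mixture to one univariate function

We now replace each particle by a small cloud of identical atoms. The interaction of two clouds, averaged over small changes of their distance, is almost independent of their shapes. It therefore cannot approximate the different functions $u_{\tau\tau'}$ uniformly. We place the discrepancy in high and narrow *repulsive* peaks, which the system can avoid at a negligible cost in entropy.

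A family of finite sets is called *generic* if, after translating each set and applying a common dilation, all coordinates are algebraically independent over $\mathbb Q$. Two sets are *$\delta'$-close* if some bijection between them moves each point by at most $\delta'$.

**Lemma 2.2** (Encoding types in shapes). *There are a polynomial $n\ge5$, a generic family $(Z_\tau)_{\tau\in\mathcal T}$ of $n$-point sets of diameter less than $\eta$, a smooth function $g_1$ supported in $[\frac14,4R+\frac12]$, a set $\mathcal E\subset[\frac12,4R+1]$ of measure at most $\eta$, and $\delta'>0$ with the following property. Suppose $Z,Z'$ are $\delta'$-close to congruent copies of $Z_\tau,Z_{\tau'}$, and $r=|\mathbf c(Z)-\mathbf c(Z')|\ge\frac12$. Then*

$$\varphi(Z,Z'):=\sum_{\mathbf y\in Z,\ \mathbf y'\in Z'}g_1(|\mathbf y-\mathbf y'|)-u_{\tau\tau'}(r)$$

*satisfies*

$$\varphi\ge-\eta\ \text{ always},\qquad\varphi\le\eta\ \text{ if }r\notin\mathcal E,\qquad\varphi=0\ \text{ if }r\ge4R+1. \tag{2.11}$$

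*Proof.* Choose smooth functions $\tilde u_{\tau\tau'}=\tilde u_{\tau'\tau}$, supported in $[\frac13,4R+\frac13]$ and bounded by $C/\eta$. We require that on $[\frac12,\infty)$ they dominate $u_{\tau\tau'}$, and agree with it outside a common set $\mathcal E_1\subset[\frac12,4R+1]$ of measure at most $\eta/2$. Choose a smooth function $G$, supported in $[\frac14,4R+\frac12]$ and bounded by $C/\eta$, which dominates all of them.

Enumerate the unordered pairs $\{\tau,\tau'\}$, including those with $\tau=\tau'$, as *channels* $\gamma=1,\dots,\nu$. Put $G_\gamma=G-\tilde u_{\tau\tau'}$, so that $0\le G_\gamma\le G_*:=C/\eta$.

*Step 1: trigonometric polynomials.* Let $J$ be a positive integer and $q_0$ a positive multiple of $J$. Put $L=q_0^2/J$ and $\mathcal Q=\{q_0+1,\dots,q_0+J\}$. Two elements of $\mathcal Q$ have greatest common divisor less than $J$, so no integer $0<l<L$ is divisible by both. Define

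$$K_q(t)=1+2\sum_{0<l<L,\ q\mid l}\Big(1-\frac lL\Big)\cos lt,\qquad\bar K=\frac1J\sum_{q\in\mathcal Q}K_q .$$

Here $K_1$ is the Fejér kernel, so $0\le K_1(t)\le1/(L\sin^2(t/2))$. The function $K_q$ is the average of its translates by $2\pi j/q$. The identity $\sum_{j=0}^{q-1}\sin^{-2}(x+\pi j/q)=q^2\sin^{-2}(qx)$ gives

$$0\le K_q(t)\le\frac{q}{L\sin^2(qt/2)}. \tag{2.12}$$

Let $\omega_\gamma=\nu L+\gamma$. The integers $\omega_\gamma l$ with $0<l<L$ are all distinct, because $\omega_\gamma l=\omega_{\gamma'}l'$ implies $\nu L|l-l'|=|\gamma'l'-\gamma l|<\nu L$. They are bounded by $\omega_*=2\nu L^2$.

Define numbers $z_\tau(\omega)\in[0,1]$ as follows, for $0<l<L$.

- If $\gamma=\{\tau_1,\tau_1\}$, put $z_{\tau_1}(\omega_\gamma l)=1$.
- If $\gamma=\{\tau_1,\tau_2\}$ with $\tau_1\ne\tau_2$, listed in a fixed order, put $z_{\tau_1}(\omega_\gamma l)=J^{-1/4}$ for all $l$, and $z_{\tau_2}(\omega_\gamma l)=J^{-3/4}$ for those $l$ with a divisor in $\mathcal Q$.

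All other values are zero. Set

$$S^\gamma_{\tau\tau'}(t)=2\sum_{0<l<L}\Big(1-\frac lL\Big)z_\tau(\omega_\gamma l)z_{\tau'}(\omega_\gamma l)\cos(\omega_\gamma lt),\qquad\Theta_{\tau\tau'}(r,t)=G(r)+\sum_\gamma G_\gamma(r)S^\gamma_{\tau\tau'}(t).$$

The function $S^\gamma_{\tau\tau'}$ vanishes unless both types belong to $\gamma$. In the first case above, $S^\gamma_{\tau_1\tau_1}=K_1-1$. In the second case,

$$S^\gamma_{\tau_1\tau_2}=\bar K-1,\qquad S^\gamma_{\tau_1\tau_1}=J^{-1/2}(K_1-1),\qquad S^\gamma_{\tau_2\tau_2}=J^{-1/2}(\bar K-1).$$

All kernels here are evaluated at $\omega_\gamma t$. Since they are nonnegative,

$$\Theta_{\tau\tau'}(r,t)\ge\tilde u_{\tau\tau'}(r)-|\mathcal T|\,G_*J^{-1/2}\qquad\text{for all }r,t. \tag{2.13}$$

Let $\mathcal E_0$ be the set of $t$ such that $|\sin(q\omega_\gamma t/2)|<\alpha$ for some $\gamma$ and some $q\in\mathcal Q\cup\{1\}$. This set is $2\pi$-periodic and has density at most $\nu(J+1)\alpha$. Outside it, (2.12) bounds all the kernels by $\theta=2J/(q_0\alpha^2)$. If $\theta\le1$, it follows that

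$$\Theta_{\tau\tau'}(r,t)\le\tilde u_{\tau\tau'}(r)+G_*\theta\qquad\text{for }t\notin\mathcal E_0. \tag{2.14}$$

Choose $J$ so that the error in (2.13) is at most $\eta/4$. Then put $\alpha=\eta/(20R\nu(J+1))$, and choose $q_0$ so that $\theta\le1$ and $G_*\theta\le\eta/4$. The numbers $J,q_0,L,\omega_*$ can all be taken polynomial.

*Step 2: clouds with prescribed form factors.* Let $\lambda=1/(2\pi\omega_*^2)$. Consider the rotation-invariant law on $\mathbb R^3$ whose radius has density

$$s\Big(\frac{1+2\lambda\sum_\omega z_\tau(\omega)}{2\pi^2}+\frac\lambda\pi\sum_\omega\omega z_\tau(\omega)\sin\omega s\Big),\qquad0\le s\le2\pi. \tag{2.15}$$

This function is nonnegative by the choice of $\lambda$. Its integral is one, because $\int_0^{2\pi}s\sin\omega s\,ds=-2\pi/\omega$. Integration against $\sin(\omega s)/(\omega s)$ shows that the characteristic function of the law equals $\lambda z_\tau(\omega)$ at each vector whose length is a positive integer $\omega$.

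For each $\tau$, draw $n$ independent points from this law and subtract their mean. Call the result $P_\tau$, and put $\phi_\tau(\boldsymbol\omega)=n^{-1}\sum_{\mathbf p\in P_\tau}e^{i\boldsymbol\omega\cdot\mathbf p}$. The family $(P_\tau)$ is almost surely generic.

Let $\vartheta=\eta\lambda^2/(16\nu LG_*)$. Before centering, the empirical characteristic function is $2\pi$-Lipschitz, as is its expectation, and has variance at most $1/n$ at each point. The sample mean has second moment at most $4\pi^2/n$. Apply Chebyshev's inequality to the sample mean and at the $O((\omega_*/\vartheta)^3)$ points of a $\vartheta/(16\pi)$-net of the ball of radius $\omega_*$. A union bound gives a polynomial $n\ge5$ and a generic outcome such that

$$|\phi_\tau(\omega\mathbf n)-\lambda z_\tau(\omega)|\le\vartheta \tag{2.16}$$

for all $\tau$, all unit vectors $\mathbf n$ and all integers $1\le\omega\le\omega_*$.

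*Step 3: the potential.* For $\delta>0$, let $Z_\tau=\delta P_\tau$ and

$$g_1(r)=\frac1{n^2}\Big[G(r)+\frac2{\lambda^2}\sum_\gamma G_\gamma(r)\sum_{0<l<L}\Big(1-\frac lL\Big)\cos\frac{\omega_\gamma lr}\delta\Big]. \tag{2.17}$$

Take $Z=\mathbf c+\mathbf QZ_\tau$ and $Z'=\mathbf c'+\mathbf Q'Z_{\tau'}$, with $\mathbf Q,\mathbf Q'\in O(3)$ and $\mathbf c-\mathbf c'=r\mathbf n$. The distances between their points are $r+\delta\,\mathbf n\cdot(\mathbf Q\mathbf p-\mathbf Q'\mathbf p')+O(\delta^2)$. As $\delta\to0$ with all other parameters fixed, their interaction is therefore

$$G(r)+\frac2{\lambda^2}\sum_{\gamma,l}G_\gamma(r)\Big(1-\frac lL\Big)\operatorname{Re}\Big[e^{i\omega_\gamma lr/\delta}\phi_\tau(\omega_\gamma l\,\mathbf Q^T\mathbf n)\overline{\phi_{\tau'}(\omega_\gamma l\,\mathbf Q'^T\mathbf n)}\Big]+O(\delta),$$

uniformly in $r\ge\frac12$, $\mathbf n$, $\mathbf Q$ and $\mathbf Q'$. By (2.16), this differs from $\Theta_{\tau\tau'}(r,r/\delta)$ by at most $\eta/4$ for small $\delta$.

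For small $\delta$ we also have $\operatorname{diam}Z_\tau<\eta$, and the set

$$\mathcal E=\mathcal E_1\cup\big(\delta\mathcal E_0\cap[\tfrac12,4R+1]\big)$$

has measure at most $\eta$. Fix such a $\delta$.

A set that is $\delta'$-close to a copy of $Z_\tau$ is $2\delta'$-close to a copy with the same centroid. By uniform continuity of $g_1$, this perturbation changes the interaction by at most $\eta/4$ if $\delta'$ is small. Now (2.13) and (2.14) give the two inequalities in (2.11), with $3\eta/4$ in place of $\eta$. The last assertion follows from the supports. $\square$

### 2.5 Self-assembly of the molecules

Generic point sets are determined by their unlabeled distances [21]. We need a version in which a distance may be used repeatedly. Closely related statements appear in [22], and we include a short proof. Let $\mathcal D$ be the set of distances occurring within the sets $Z_\tau$, and let $\mathcal D^w=\bigcup_{d\in\mathcal D}(d-w,d+w)$.

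**Lemma 2.3** (Rigidity). *For all sufficiently small $w>0$, no $n+1$ points have all their distances in $\mathcal D^w$. Any $n$ points with all distances in $\mathcal D^w$ are $\delta'$-close to a congruent copy of some $Z_\tau$, and corresponding distances differ by less than $w$.*

*Proof.* By compactness it suffices to prove the following exact statement: a set of at least five points with all distances in $\mathcal D$ is congruent to a subset of one $Z_\tau$.

By genericity, each $d\in\mathcal D$ is the length of exactly one *edge*, meaning a pair of points in one $Z_\tau$. Let $e_{ab}$ be the edge assigned in this way to the points $\mathbf y_a,\mathbf y_b$ of our set.

Take five points $\mathbf y_0,\dots,\mathbf y_4$, with squared distances $d_{ab}$. Their Gram determinant

$$\Delta=\det\big(\tfrac12(d_{0a}+d_{0b}-d_{ab})\big)_{a,b=1}^4$$

vanishes, since they lie in $\mathbb R^3$. Let $\mathcal G$ be the graph formed by the edges $e_{ab}$. By genericity and homogeneity, $\Delta$ still vanishes if the vertices of $\mathcal G$ are placed arbitrarily in $\mathbb R^3$ and $d_{ab}$ is taken to be the new squared length of $e_{ab}$.

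If $\mathcal G$ were 4-colorable, we could place its color classes at the vertices of a regular unit tetrahedron and obtain $\Delta=5/16$. Hence $\mathcal G$ is not 4-colorable, and it has a subgraph of minimum degree at least four. As $\mathcal G$ has at most ten edges, it is the complete graph on five vertices, and the ten edges $e_{ab}$ are distinct.

Suppose that $e_{01}$ and $e_{02}$ were disjoint. Place both ends of $e_{01}$ at one vertex of a unit equilateral triangle, both ends of $e_{02}$ at another, and the remaining vertex of $\mathcal G$ at the third. Then $d_{01}=d_{02}=0$ and all other $d_{ab}$ equal one. This gives $\Delta=-3/16$, a contradiction.

Any two pairs of our set lie in a five-point subset. So $\{a,b\}\mapsto e_{ab}$ is injective and sends intersecting pairs to intersecting edges. For fixed $a$, the edges $e_{ab}$ intersect pairwise and there are at least four of them, so they have a common vertex $\iota(a)$. If $\iota(a)=\iota(b)$ with $a\ne b$, then seven edges of a complete graph on five vertices would share a vertex, which is impossible. Thus $e_{ab}=\{\iota(a),\iota(b)\}$, and $\iota$ is an isometry into one $Z_\tau$. $\square$

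We now define the virtual model. Fix $w$ as in Lemma 2.3, so small that the intervals $[d-w,d+w]$ are disjoint and lie in $(0,\eta)$. Let $\mathcal M_\tau$ be the family of $n$-point sets with all distances in $\mathcal D^w$ which the lemma matches with $Z_\tau$. These families are disjoint, open and isometry-invariant. Let $\mathcal M_s$ be their union over the types of species $s$.

Write $dZ=d\mathbf c\,d\xi$, where $\xi=Z-\mathbf c(Z)$ is the *shape*. For $0<w'<w$, consider the shapes in $\mathcal M_\tau$ whose distances all lie within $w'$ of $\mathcal D$. Their measure is positive, is continuous in $w'$, and tends to zero with $w'$. We can therefore choose widths $w_\tau<w$ for which these measures have a common value $\zeta>0$. This choice will give all types the same vibrational entropy.

Take a smooth function $\psi\ge-1$ such that:

- $\psi=-1$ exactly on the intervals $[d-w_\tau,d+w_\tau]$, where $\tau\in\mathcal T$ and $d$ is a distance of $Z_\tau$;
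- $\psi=B$ on $[0,1-6\rho]\setminus\mathcal D^w$, for a constant $B$ fixed below;
- $\psi\ge0$ on $[1-6\rho,\infty)$, and $\psi=0$ on $[1-5\rho,\infty)$.

Take a smooth function $g_2$, supported in $(0,\frac14)$, which equals $u_\tau/\binom n2$ on $[d-w,d+w]$ for every distance $d$ of $Z_\tau$. Finally set

$$g=D\psi+g_1+g_2,\qquad\mu_0(T)=-\frac{D(n-1)}2-\frac Tn\log(A\zeta), \tag{2.18}$$

where the large constant $D$ is chosen last.

Let $\bar\psi(\xi)\ge0$ be the sum of $\psi+1$ over the distances of a shape. By dominated convergence and monotonicity in $\beta$, for large $D$ we have

$$\zeta\le\zeta_\tau:=\int_{\mathcal M_\tau}e^{-\beta D\bar\psi(\xi)}\,d\xi\le(1+\eta)\zeta\qquad\text{for all }\tau\text{ and all }0<T\le T_1. \tag{2.19}$$

*Proof of Theorem 2.1(c).* Call a pair of $Y$ *forbidden* if its distance lies in $[0,1-6\rho]\setminus\mathcal D^w$. Let $N_f$ be the number of forbidden pairs. Their members are called *bad*, and the other atoms are called *good*. There are at most $2N_f$ bad atoms.

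We use the standard counting argument for superstable potentials [23]. Partition space into congruent cubes of diameter less than $\inf\mathcal D^w$. Two atoms in one cube form a forbidden pair. Hence each cube contains at most one good atom, and the numbers $m_Q$ of bad atoms in the cubes satisfy

$$\sum_Qm_Q\le2N_f,\qquad\sum_Qm_Q(m_Q-1)\le2N_f .$$

Sum $m_Q(m_{Q'}+1)$ over cubes within distance $4R+1$, and use $2m_Qm_{Q'}\le m_Q^2+m_{Q'}^2$. It follows that at most $C_1N_f$ interacting pairs contain a bad atom. Also each good atom interacts with at most $C_1$ good atoms. Here $C_1$ depends only on $R$ and the size of the cubes. We choose $B=C_1+1$.

Among good atoms, a distance at most $1-6\rho$ lies in $\mathcal D^w$ and so is less than $\rho$. Being within distance $1-6\rho$ is therefore an equivalence relation on the good atoms. By Lemma 2.3, each class has at most $n$ atoms.

The classes with exactly $n$ atoms are precisely the molecules. Indeed, suppose a further atom lies within $1-6\rho$ of a member of such a class. Since the members are good, it lies within $\rho$ of that member, and then its distances to all members lie in $\mathcal D^w$. This contradicts Lemma 2.3. The converse is immediate.

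Let $Y'$ be the set of good loose atoms. The pairs containing a bad atom contribute at least $(B-C_1)N_f=N_f$ to the sum of $\psi$. The pairs of good atoms that meet $Y'$ contribute at least $-\frac{n-2}2|Y'|$, because $\psi\ge0$ between classes and each class in $Y'$ has at most $n-1$ atoms. Using (2.18),

$$U_T(Y)-U_T(Y^{\rm mol})\ge\Big(\frac D2-C_1\|g_1+g_2\|_\infty-T_1|\log(A\zeta)|\Big)\big(2N_f+|Y'|\big).$$

Since $|Y\setminus Y^{\rm mol}|\le2N_f+|Y'|$, this gives (2.7) for large $D$. $\square$

*Proof of Theorem 2.1(a).* Every point of $Z_i$ in (2.4) lies within $2\rho$ of $\mathbf x_i$. So the integral vanishes unless $\mathbf x$ is $(1-10\rho)$-separated, which we now assume. The centroids are then $\frac12$-separated, and $|E(\mathbf c)-E(\mathbf x)|\le C\rho N$.

Write $\varphi_{ij}=\varphi(Z_i,Z_j)$. On the domain of integration, (2.10) and (2.18) give

$$U_T\Big(\bigcup_iZ_i\Big)\ge\sum_i\big(D\bar\psi(\xi_i)+T\log(A\zeta)\big)+\mathcal H+\sum_{i<j}\varphi_{ij}.$$

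The only omitted terms are the nonnegative values of $D\psi$ between molecules. We drop the restriction on the mutual distances and parametrize the types by names and errors. This yields

$$e^{-\beta E_T(\mathbf x)}\le\int d\mathbf c\prod_i\kappa_\rho(\mathbf c_i-\mathbf x_i)\;\frac1{A^N}\sum_{\text{names}}\sum_{\varepsilon}\ \prod_i\frac{\zeta_{\tau_i}}\zeta\ \mathbb E_\xi\exp\Big(-\beta\Big[\mathcal H+\sum_{i<j}\varphi_{ij}\Big]\Big), \tag{2.20}$$

where the shapes $\xi_i\in\mathcal M_{\tau_i}$ are independent with densities $e^{-\beta D\bar\psi}/\zeta_{\tau_i}$. If $\mathbf x$ is $(1-\rho)$-separated, the molecules are automatically at least $1-5\rho$ apart. In that case *equality holds in* (2.20).

At most $M\sum_ip_i$ particles are not informed. By Lemma 2.1, for small $\eta$,

$$\mathcal H\ge E(\mathbf c)-C\eta N+(\eta^{-1}-C)\sum_ip_i\ge E(\mathbf x)-C\rho N+\frac1{2\eta}\#\{i:\varepsilon_i\ne0\}.$$

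Also $\sum_{i<j}\varphi_{ij}\ge-M\eta N$. Since $|\mathcal T|$ is polynomial, the sum over errors in (2.20) contributes a factor of at most

$$\big(1+|\mathcal T|e^{-1/(2\eta T_1)}\big)^N\le(1+\eta)^N.$$

Together with (2.19), this proves $E_T(\mathbf x)\ge E(\mathbf x)-C\rho N$.

Now let $\mathbf x$ be $1$-separated. In the equality (2.20), keep only the terms with all $\varepsilon_i=0$, all $\chi_i=0$, and no $r_{ij}$ in $\mathcal E$. There are at least $(A-M)^N$ admissible choices of names. Given $\mathbf c_j$, a point $\mathbf c_i$ with density $\kappa_\rho(\cdot-\mathbf x_i)$ satisfies

$$\mathbb P(r_{ij}\in\mathcal E)\le C\eta\rho^{-3}\le C\rho. \tag{2.21}$$

For each $i$, only boundedly many $j$ are close enough to matter. Choosing the centroids one at a time, we find that the admissible ones have probability at least $(1-C\rho)^N$.

In the retained terms every particle is informed, so $\mathcal H+\sum_{i<j}\varphi_{ij}\le E(\mathbf x)+C\rho N$. Hence $E_T(\mathbf x)\le E(\mathbf x)+C\rho N$. $\square$

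Part (b) is proved in the Appendix. The bound on $n$ follows from Lemma 2.2 and (2.8).

For the last assertion of the theorem, take $\psi$ and $g_2$ continuous and piecewise linear. Replace $g_1$ by a piecewise linear function supported in the same interval and uniformly within $\eta/(4n^2)$ of it. Then (2.11) still holds, and none of the later arguments differentiates $g$. A continuous piecewise linear function with finitely many pieces is a ReLU network with one hidden layer.

## 3 Applications to the stress

Throughout this section $V,k,T_0,T_1$ and the virtual models are those of Theorem 2.1.

### 3.1 Virial stress of crystals and alloys

Define $\mathbf P_T(\mathbf F)=\Omega^{-1}\partial_{\mathbf F}E_T(\mathbf F\mathbf X)$, where $\mathbf F\mathbf X$ is $1$-separated. Translate each $Z_i$ by $\mathbf x_i$ in (2.4) and differentiate. We obtain

$$\mathbf P_T(\mathbf F)=\frac1{2\Omega}\sum_{i\ne j}\Big\langle\sum_{\mathbf y\in Z_i,\ \mathbf y'\in Z_j}g'(|\mathbf y-\mathbf y'|)\frac{\mathbf y-\mathbf y'}{|\mathbf y-\mathbf y'|}\Big\rangle\otimes(\mathbf X_i-\mathbf X_j), \tag{3.1}$$

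where the brackets denote the normalized average in (2.4). This is the mean virial stress of the pair forces between virtual atoms.

The function $E_T$ is exactly invariant under isometries and relabeling. Hence $\mathbf P_T(\mathbf Q\mathbf F)=\mathbf Q\mathbf P_T(\mathbf F)$ for all $\mathbf Q\in SO(3)$. Likewise $\mathbf P_T(\mathbf F\mathbf H)\mathbf H^T=\mathbf P_T(\mathbf F)$ for every orthogonal $\mathbf H$ that preserves the reference configuration with its species. These are the two symmetry constraints built into DPK.

**Theorem 3.1** (Forces, stress and elastic constants). *Let $T_0\le T\le T_1$. At every $1$-separated configuration, $|\nabla_{\mathbf x_i}(E_T-E)|\le C\rho$ for each $i$. If $\mathbf F$ is invertible and $\mathbf F\mathbf X$ is $1$-separated, then*

$$\big\|\partial_{\mathbf F}^{\,m-1}(\mathbf P_T-\mathbf P)(\mathbf F)\big\|\le C\rho\,\|\mathbf F^{-1}\|^m\,\frac N\Omega,\qquad1\le m\le k. \tag{3.2}$$

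*Proof.* For the forces, apply (2.6) with a unit displacement of one atom. For (3.2), apply it with $\mathbf h_i=\mathbf H\mathbf X_i/\|\mathbf F^{-1}\|$, where $\|\mathbf H\|\le1$, and polarize. $\square$

For example, consider an EAM model of iron or NiAl whose component functions are $C^3$, including at the cutoff. Theorem 3.1 applies with $k=2$. One function $g$ then approximates the stress and the elastic constants, with whatever violation of the Cauchy relations they have. The same $g$ serves for every lattice structure and composition, and for configurations with vacancies, dislocations or cracks, as long as the minimal spacing is respected.

### 3.2 Thermal stress and equation of state

We next let the real atoms move. Let $\mathcal O$ be an open set of matrices with positive determinant and uniformly bounded inverses. For a sequence of values of $N$, fix the species and a set $\mathcal C_N\subset\mathbb R^{3N}$ of reference configurations with finite positive measure. Assume that $N/\Omega_N$ is bounded, and that $\mathbf F\mathbf X$ is $1$-separated for $\mathbf F\in\mathcal O$ and $\mathbf X\in\mathcal C_N$. A standard choice keeps each atom near its lattice site. Put

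$$\Psi_N(\mathbf F,T)=-\frac T{\Omega_N}\log\int_{\mathbf F\mathcal C_N}e^{-\beta E(\mathbf x)}\,d\mathbf x, \tag{3.3}$$

and define $\Psi_N^\rho$ in the same way with $E_T$ in place of $E$.

**Theorem 3.2** (Thermal stress). *For $0<T\le T_1$ we have $|\Psi^\rho_N-\Psi_N|\le C\rho N/\Omega_N$ on $\mathcal O$. Suppose also that $k\ge2$, that $T\ge T_0$, and that $\Psi_N(\cdot,T)$ converges pointwise on $\mathcal O$ to $\Psi(\cdot,T)$. Then at every point where $\Psi(\cdot,T)$ is differentiable,*

$$\partial_{\mathbf F}\Psi_N^\rho(\mathbf F,T)\to\partial_{\mathbf F}\Psi(\mathbf F,T)$$

*as $\rho\to0$ and $N\to\infty$, with no relation required between $\rho$ and $N$.*

*Proof.* The first assertion follows from (2.5).

For the second, substitute $\mathbf x=\mathbf F\mathbf X$. The second derivative of $\Psi_N^\rho$ in a unit direction $\mathbf H$ is a bounded Jacobian term plus

$$\Omega_N^{-1}\big(\langle\partial^2E_T\rangle-\beta\operatorname{Var}(\partial E_T)\big).$$

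By (3.2) and the bounds on $V$, this is bounded above by a constant $C'$ independent of $N$ and $\rho$. Hence, for small $t>0$,

$$\partial_{\mathbf F}\Psi_N^\rho(\mathbf F,T):\mathbf H\ge\frac{\Psi_N^\rho(\mathbf F+t\mathbf H,T)-\Psi_N^\rho(\mathbf F,T)}t-C't.$$

Take the lower limit as $\rho\to0$ and $N\to\infty$, and then let $t\to0$. The lower limit of the left side is at least $\partial_{\mathbf F}\Psi:\mathbf H$. The same argument for $-\mathbf H$ completes the proof. $\square$

Finally we remove every restriction on the virtual atoms. For a chemical potential $\mu$, define the pressures

$$\Pi(T,\mu)=\limsup_{\Lambda\to\infty}\frac T{\Lambda^3}\log\sum_{N\ge0}\frac{e^{\beta\mu N}}{N!}\sum_{s_1,\dots,s_N}\int_{[0,\Lambda]^{3N}}\mathbf 1[\mathbf x\text{ is $1$-separated}]\,e^{-\beta E(\mathbf x)}\,d\mathbf x,$$

$$\Pi_\rho(T,\mu)=\limsup_{\Lambda\to\infty}\frac T{\Lambda^3}\log\sum_{m\ge0}\frac{e^{\beta\mu m/n}}{m!}\int_{[0,\Lambda]^{3m}}e^{-\beta U_T(\{\mathbf y_1,\dots,\mathbf y_m\})}\,d\mathbf y.$$

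The first is the pressure of the many-body model with a hard core. The second is the ordinary pressure of a one-component system with pair potential $g$, at chemical potential $\mu_0(T)+\mu/n$.

**Theorem 3.3** (Equation of state). *For every $\mu_1>0$ there is $C'$ such that, for all sufficiently small $\rho$,*

$$|\Pi_\rho(T,\mu)-\Pi(T,\mu)|\le C'\rho\qquad\text{for }0<T\le T_1,\ |\mu|\le\mu_1. \tag{3.4}$$

*Proof.* Split a virtual configuration into $Y^{\rm mol}$ and its loose atoms. By (2.7), integrating out the loose atoms gives a factor of at most $\exp(\Lambda^3e^{-\beta(1/\rho-\mu_1)})$. Discarding the configurations with loose atoms thus changes $\Pi_\rho$ by at most $C'\rho$.

Since $\int\kappa_\rho=1$, the remaining partition function lies between the values of

$$\sum_N\frac{e^{\beta\mu N}}{N!}\sum_{s_1,\dots,s_N}\int e^{-\beta E_T(\mathbf x)}\,d\mathbf x$$

for cubes of sides $\Lambda-2$ and $\Lambda+2$. Only $N\le C\Lambda^3$ contributes. Restricting to $1$-separated configurations and using (2.5) gives $\Pi_\rho\ge\Pi-C'\rho$.

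For the other direction, use the lower bound on $E_T$ in Theorem 2.1(a) and dilate by $(1-10\rho)^{-1}$. The dilation makes each contributing configuration $1$-separated, increases volume, and changes $E$ by at most $C\rho N$. Therefore $\Pi_\rho\le(1-10\rho)^{-3}\Pi+C'\rho$. Since $0\le\Pi\le C'$, (3.4) follows. $\square$

## 4 Conclusions

We have shown that the idea behind the simplified DPK network, virtual atoms sharing one univariate function, becomes universal when the virtual atoms are allowed to equilibrate. For smooth isometry-invariant finite-range models and configurations with a minimal spacing, both chemical species and many-body forces can be replaced by the shapes of self-assembled clusters of identical atoms. The energy is reproduced at all temperatures below a given bound, and its derivatives on a given compact positive interval, uniformly in the size of the system.

The result has clear limits. It concerns classical equilibrium, and the large barriers between molecular shapes mean that we make no claim about dynamics. The exponent in the bound on $n$ is very large, and we have not bounded the size of the network representing $g$. Two questions remain open: whether $n$ can be bounded independently of the accuracy, and how small it can be for practical potentials such as EAM.

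## Appendix

The proof of Theorem 2.1(b) has two parts. We first expand $e^{-\beta(E_T-E)}$ into local weights that are small together with their derivatives. We then control its logarithm by the standard inductive argument for polymer models [24, 25], which we give in full.

Fix $T\in[T_0,T_1]$ and $\mathbf x,\mathbf h$ as in the theorem, and put $\mathbf x^t=\mathbf x+t\mathbf h$. For $|t|\le\rho$, all distances change by a factor in $[1-\rho,1+\rho]$, so (2.20) is an equality at $\mathbf x^t$.

Attach to each $i$ the following independent random variables:

- a centroid $\mathbf c_i$ with density $\kappa_\rho(\cdot-\mathbf x_i^t)$;
- a uniformly distributed name;
- an error $\varepsilon_i$ with law $\pi$, where $\pi(0)=1-\eta$ and the remaining mass is spread uniformly;
- for every type $\tau$, a shape in $\mathcal M_\tau$ with density $e^{-\beta D\bar\psi}/\zeta_\tau$.

The centroids, names and errors determine the types, and each type selects the shape that is used. Only the law of the centroids depends on $t$. With $\mathbb E_t$ denoting expectation, (2.20) becomes

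$$e^{-\beta(E_T-E)(\mathbf x^t)}=\mathbb E_t\prod_i(1+f_i),\qquad1+f_i=e^{\beta V_i(\mathbf x^t)}\,\Gamma_i, \tag{A.1}$$

where

$$\Gamma_i=\frac{\zeta_{\tau_i}}{\zeta\,\pi(\varepsilon_i)}\exp\Big(-\beta\Big[v(\tau_i)+\frac{p_i}\eta+\frac12\sum_{j\ne i}\varphi_{ij}\Big]\Big).$$

If $\varepsilon_i\ne0$, then $p_i\ge1$ and

$$e^{-\beta p_i/\eta}/\pi(\varepsilon_i)\le|\mathcal T|\,\eta^{-1}e^{-1/(\eta T_1)}\le1.$$

With (2.11) and (2.19), this shows that $0\le\Gamma_i\le C$ in all cases.

A type depends only on the variables of particles with centroids within $4R$, and $\varphi_{ij}=0$ for $r_{ij}\ge4R+1$. Hence $\Gamma_i$ depends only on the variables with indices in

$$B_i=\{j:|\mathbf x_j-\mathbf x_i|\le10R\}.$$

Join $i\ne j$ by an edge if $|\mathbf x_i-\mathbf x_j|\le20R$. This graph has degree less than $M$, so it is $M$-colorable, and non-adjacent vertices have disjoint sets $B_i$. Suppose each $F_i$ depends only on the variables in $B_i$. Hölder's inequality over the colors, and independence within each color, give

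$$\Big\|\prod_{i\in S}F_i\Big\|_{L^2}\le\prod_{i\in S}\|F_i\|_{L^{2M}}. \tag{A.2}$$

**Lemma A.1.** *For every nonempty connected set $S$, the function $W_S(t)=\mathbb E_t\prod_{i\in S}f_i$ is $C^k$ near zero, and*

$$|W_S^{(m)}(0)|\le(C\rho)^{|S|},\qquad0\le m\le k. \tag{A.3}$$

*Proof.* Write $f_i=f_i^0+f_i^1$, where

$$f_i^0=e^{\beta(V_i(\mathbf x^t)-V_i(\mathbf c))}-1,\qquad f_i^1=e^{\beta V_i(\mathbf x^t)}\big(\Gamma_i-e^{-\beta V_i(\mathbf c)}\big).$$

We have $|f_i^0|\le C\rho$ and $|f_i^1|\le C$.

Consider the event that all errors in $B_i$ vanish, all names in $B_i$ are distinct, and $r_{ij}\notin\mathcal E$ for all $j$. By (2.21), its complement has probability at most $C\eta\rho^{-3}$. On this event $i$ is informed, so Lemmas 2.1 and 2.2 and (2.19) give $|f_i^1|\le C\eta$. By (2.8),

$$\|f_i^1\|_{L^{2M}}\le C(\eta\rho^{-3})^{1/(2M)}\le C\rho^{k+1}. \tag{A.4}$$

By translation invariance, $W_S$ is unchanged if a constant vector is subtracted from $\mathbf h$. We may thus assume that $|\mathbf h_j|\le C|S|$ on $\bigcup_{i\in S}B_i$, a set with at most $M|S|$ elements. Expand $\prod_{i\in S}(f_i^0+f_i^1)$ into $2^{|S|}$ terms.

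In the term containing only factors $f_i^0$, substitute $\mathbf c=\mathbf x^t+\mathbf u$. The law of $\mathbf u$ does not depend on $t$. The function $V_i(\mathbf x^t)-V_i(\mathbf x^t+\mathbf u)$ and its first $k$ derivatives in $t$ are $O(\rho)$. This holds because $V_i$ is $C^{k+1}$ and involves $\mathbf h$ only through bounded differences $\mathbf h_j-\mathbf h_i$. By the Leibniz rule, the derivatives of this term up to order $k$ are at most $|S|^k(C\rho)^{|S|}$.

In every other term, keep $\mathbf c$ as the integration variable. Then $t$ occurs only in the kernels and in the factors $e^{\beta V_i(\mathbf x^t)}$, so the discontinuous functions $\Gamma_i$ are never differentiated. The $m$-th derivative is a sum of at most $(C|S|)^m$ integrals, in which derivatives act as follows.

- A derivative of $f_i^1$ of order at most $k$ is bounded by $C|f_i^1|$.
- A derivative of $f_i^0$ of order at most $k$ is bounded by $C$. This loses one factor $\rho$.
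- Differentiating the $j$-th kernel $m_j$ times multiplies it by a function of $\mathbf c_j$ with $L^2$ norm at most $(C|S|/\rho)^{m_j}$. Here we use $\int|\partial^\alpha\kappa|^2/\kappa<\infty$ for all multi-indices $\alpha$.

The multipliers belonging to different kernels are independent. By the Cauchy-Schwarz inequality and (A.2), the derivatives cost at most a factor $(C|S|/\rho)^k$ in total. At least one factor $f_i^1$ is present, and by (A.4) it gains $\rho^k$. Each integral is therefore at most $(C|S|)^k(C\rho)^{|S|}$.

Summing the terms, and absorbing $2^{|S|}$ and the powers of $|S|$ into $C^{|S|}$, proves (A.3). $\square$

*Proof of Theorem 2.1(b).* Let $\hat W_S$ be the Taylor polynomial of $W_S$ of degree $k$ at zero. By Lemma A.1, $|\hat W_S(t)|\le(C_2\rho)^{|S|}$ for complex $|t|\le1$, with $C_2$ depending only on $V,k,T_0,T_1$. For $I\subset\{1,\dots,N\}$, define

$$\Xi_I(t)=\sum_{I'\subset I}\ \prod_{S\text{ a component of }I'}\hat W_S(t).$$

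Expand the product in (A.1) and use the independence of different components. This shows that $\Xi_{\{1,\dots,N\}}$ and $e^{-\beta(E_T-E)(\mathbf x^t)}$ have the same derivatives up to order $k$ at $t=0$.

Put $C_3=M^22^MC_2$ and assume $C_3\rho\le\frac14$. We claim that for $|t|\le1$ and $i\in I$,

$$\Xi_I\ne0,\qquad\Big|\frac{\Xi_I}{\Xi_{I\setminus\{i\}}}-1\Big|\le2C_3\rho\le\frac12. \tag{A.5}$$

We argue by induction on $|I|$, starting from $\Xi_\emptyset=1$. Let $\bar S$ consist of $S$ and its neighbors, so that $|\bar S|\le M|S|$. Separating the component that contains $i$ gives

$$\Xi_I=\Xi_{I\setminus\{i\}}+\sum_{S\subset I\text{ connected},\ i\in S}\hat W_S\,\Xi_{I\setminus\bar S}.$$

By the induction hypothesis, $|\Xi_{I\setminus\bar S}/\Xi_{I\setminus\{i\}}|\le2^{M|S|}$. At most $M^{2s}$ connected sets of size $s$ contain $i$, since each is traced by a walk around a spanning tree. The difference in (A.5) is therefore at most $\sum_{s\ge1}(C_3\rho)^s\le2C_3\rho$. This proves the claim.

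Let $I_0$ be the set of $i$ such that $\mathbf h$ vanishes on $B_i$. Then $\Xi_{I_0}$ does not depend on $t$, and the complement of $I_0$ has at most $M\,\#\{j:\mathbf h_j\ne0\}$ elements. Add these elements one at a time and use (A.5). It follows that $\Xi_{\{1,\dots,N\}}/\Xi_{I_0}$ has an analytic logarithm on the unit disc, bounded by $C\rho\,\#\{j:\mathbf h_j\ne0\}$.

The derivatives of this logarithm of orders $1,\dots,k$ at zero are those of $-\beta(E_T-E)(\mathbf x^t)$. Cauchy's estimate now gives (2.6). $\square$
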